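# Sparse small-gain systems of scalar mixed variational inequalities are solvable in polylogarithmically many parallel rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a system of $m$ scalar generalized mixed variational inequalities. Each is held by its own processor and is accessible only through evaluations. We assume a small-gain condition with a known gain matrix that has at most $s$ nonzero entries per row and condition number $\kappa$. The usual parallel resolvent iteration may then need a number of rounds of order $\kappa$. We give a deterministic algorithm that reaches relative accuracy $\varepsilon$ in $C^s\log^3(2m\kappa/\varepsilon)$ rounds, with one evaluation per processor per round. It needs no smoothness, potential or order preservation. The computation between rounds is centralized and, for fixed $s$, polynomial.

Two lower bounds for randomized algorithms show that the hypotheses matter. Tridiagonal maximum-norm contractions with quasi-polynomial condition number need $m^{1-\beta}$ rounds, for every $\beta>0$. Nonexpansive blocks joined by a known Euclidean contraction need only polylogarithmically many rounds if they are one-dimensional, but may need $m^{\Omega(1)}$ rounds if they are two-dimensional.

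**MSC:** 47J20; 65K15; 65Y05; 68Q17

**Keywords:** system of generalized mixed variational inequalities; resolvent operator; parallel algorithm; small-gain condition; oracle complexity

## 1 Introduction and preliminaries

Variational inequalities go back to Stampacchia [1], and coupled systems of them have been studied by Verma [2], Chang *et al.* [3] and many others. Yang *et al.* [4] and Thakur *et al.* [5] proposed parallel algorithms in which each inequality is assigned to a processor and all processors update at once. Convergence follows from a smallness condition on a matrix of Lipschitz constants. We ask how many parallel rounds are really needed under such a condition when the system is large.

Let $T_i:\mathbb R^m\to\mathbb R$, $g_i:\mathbb R\to\mathbb R$ and $\rho_i>0$. Let $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and give each index $i\le m$ a partner index $i'$. The problem is to find $x^*\in\mathbb R^m$ such that

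$$\big(\rho_iT_i(x^*)+g_i(x_i^*)-g_i(x_{i'}^*)\big)\big(t-g_i(x_i^*)\big)+\varphi_i(t)-\varphi_i\big(g_i(x_i^*)\big)\ge0\tag{1.1}$$

for all $t\in\mathbb R$ and $i=1,\dots,m$.

If $m=2n$ and $i\mapsto i'$ exchanges the two halves of the indices, then (1.1) covers the system of [5] in $\mathbb R^n$ with coordinatewise $g_1,g_2$ and separable $\varphi$.

If $i'=i$ and every $g_i$ is the identity, then (1.1) is a mixed variational inequality with a separable convex term. Discretized obstacle problems are of this kind.

Write $J_i=(I+\partial\varphi_i)^{-1}$. By the definition of the subdifferential, (1.1) is equivalent to $x^*=F(x^*)$, where

$$F_i(x)=x_i-g_i(x_i)+J_i\big(g_i(x_{i'})-\rho_iT_i(x)\big).\tag{1.2}$$

**Definition 1.1** The system satisfies the *small-gain condition* with *gain matrix* $\Gamma$ if $\Gamma$ is entrywise nonnegative, has spectral radius less than $1$, and

$$|F_i(x)-F_i(y)|\le\sum_j\Gamma_{ij}|x_j-y_j|\quad\text{for all }i,x,y.\tag{1.3}$$

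The system is *$s$-sparse* if every row of $\Gamma$ has at most $s$ nonzero entries. Its *condition number* $\kappa$ is the largest row or column sum of $(I-\Gamma)^{-1}$.

This is the condition of Chazan and Miranker [6] and of Baudet [7]. The proof of Theorem 2.2 in [5] rests on an estimate of the form (1.3) for two vector unknowns. Here we require it coordinate by coordinate.

**Definition 1.2** In one *round*, each processor evaluates its own map at one point. The points may depend on all earlier answers. The matrix $\Gamma$ is known, while the maps are known only through their values.

The iteration $x\leftarrow F(x)$ of [5] uses one round per step and can need a number of steps of order $\kappa$. For the five-point obstacle problem on a square grid, $s=4$ and $\kappa$ is of order $m$.

For Euclidean contractions in high dimension, no deterministic algorithm avoids a polynomial dependence on the condition number at high accuracy [9]. Cutting-plane methods replace it by a polynomial dependence on the dimension [10, 11], and a polynomial query bound is also known for maximum-norm contractions [12]. In general convex minimization, even polynomially many simultaneous queries leave a polynomial number of rounds [13].

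Sparsity has long been used to estimate Jacobians cheaply [14], but this alone gives no global bound for nonsmooth maps. Global bounds are known when there is a convex objective. Hochbaum and Shanthikumar [15] treat separable objectives. Dong *et al.* [16] and Ghadiri *et al.* [17] minimize sums of functions of few variables with a nearly linear number of sequential queries. Iterative refinement [18, 19] and the method of [20] for decomposable submodular functions repeatedly solve a coarse model of the problem.

We borrow this last idea. Since (1.1) has no objective function, we measure progress with enlargements of monotone graphs in the sense of [21]. To our knowledge, Theorem 2.4 is the first bound under (1.3) that is polylogarithmic in $m$, $\kappa$ and $1/\varepsilon$ together. Section 3 shows that it fails under the maximum-norm contraction hypothesis, the other standard assumption for parallel iterations [8]. Section 4 shows that the underlying fixed point theorem, Theorem 2.3, fails for two-dimensional blocks.

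Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes absolute constants.

**Definition 1.3** Let $\Xi=-\Xi$ be a nonempty finite set of unit vectors in $\mathbb R^d$, and put $[p]_\Xi=\max_{\xi\in\Xi}\langle\xi,p\rangle$. A function $N:\mathbb R^d\to\mathbb R$ is *$\Xi$-Lipschitz* if $|N(p)-N(p')|\le[p-p']_\Xi$ for all $p,p'$.

For a pair $z=(p,q)$ put $Q(z)=\|p\|^2-\|q\|^2$, and let $Q(z,w)$ be the associated symmetric bilinear form. Any two points $z,w$ on the graph of a $\Xi$-Lipschitz function satisfy $Q(z-w)\ge0$. We shall use the identity

$$(1-t)Q(z-a)+tQ(w-a)=Q\big((1-t)z+tw-a\big)+t(1-t)Q(w-z).\tag{1.4}$$

The next two results are needed only in Section 4.

**Lemma 1.4** ([22]) *A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.*

**Lemma 1.5** ([23]) *For every sufficiently large multiple $n$ of $8$, there is a self-dual linear code in $\mathbb F_2^n$ with minimum distance at least $n/10$.*

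By self-duality, any set of fewer than $n/10$ coordinates of a uniformly random codeword consists of independent uniform bits.

## 2 Existence and convergence

We first treat a more general fixed point problem. Let $N_i:\mathbb R^{s_i}\to\mathbb R$ be $\Xi_i$-Lipschitz, where $s_i\le s$ and $\Xi_i$ is known. Processor $i$ evaluates $N_i$. For $p=(p_1,\dots,p_m)$ put $N(p)=(N_i(p_i))_{i\le m}$. Let $M:\mathbb R^m\to\prod_i\mathbb R^{s_i}$ be a known map with Lipschitz constant $1-\mu$, where $0<\mu\le1/2$. It may be dense and nonlinear. We seek

$$p^*=M(N(p^*)).\tag{2.1}$$

Fix $\tau\in(0,1]$, and let $\mathcal D$ be the set of integer powers of $2$ in $[\sqrt\tau/160,\,32]$. Given $\Xi\subset\mathbb R^d$, choose a $1/20$-net $Y_0$ of the ball of radius $5$ that contains $0$ and has at most $201^d$ points. Define

$$Y(\Xi)=\{j\alpha\xi+\beta y:\ \alpha,\beta\in\mathcal D,\ j\in\mathbb Z,\ |j|\le160,\ \xi\in\Xi,\ y\in Y_0\}.$$

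This set contains $0$ and has at most $|\Xi|\,C^d\log^2(2/\tau)$ points. Let $\Pi$ be the projection onto the unit ball of $\prod_i\mathbb R^{s_i}$.

**Algorithm 2.1** Start from $y^0=0$. For $k=0,1,\dots$ do the following.

1. Processor $i$ evaluates $N_i$ on $y_i^k+Y(\Xi_i)$.
2. Form $N_i^k(p)=\min_a\{N_i(a)+[p-a]_{\Xi_i}\}$, where $a$ runs over all points evaluated so far by processor $i$.
3. Find $p^k$ with $\|p^k\|\le1$ and $\|p^k-\Pi M N^k(p^k)\|\le\tau$.
4. Put $y^{k+1}=(y^k+10p^k)/11$.

The function $N_i^k$ is the McShane extension of the data, so it is $\Xi_i$-Lipschitz and agrees with $N_i$ at all evaluated points. Step 3 uses no evaluation of $N$. It is solvable because $\Pi MN^k$ is a contraction of the unit ball.

The data determine $N_i$ only coarsely. The next lemma shows that they suffice to control the negative part of $Q$, which is all that the convergence proof uses.

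**Lemma 2.2** *Let $\mathbb B$ be the unit ball of $\mathbb R^d$, let $c=(p_c,q_c)\in\mathbb B\times\mathbb R$ and $e\ge0$, and put $\sigma(w)=Q(w-c)+e$. Let $N,N'$ be $\Xi$-Lipschitz functions that agree on $p_c+Y(\Xi)$. Suppose that $\sigma\ge0$ on both of their graphs over $\mathbb B$. Then*

$$10\,Q(w-z)+\sigma(w)+\sigma(z)+e+\tau\ge0\tag{2.2}$$

*for all $w$ and $z$ on the graphs over $\mathbb B$ of $N$ and $N'$, respectively.*

*Proof* Translate so that $c=0$. The translated ball contains $0$ and has diameter $2$. Write $w=(p_w,q_w)$, $z=(p_z,q_z)$ and $v=w-z=(p_v,q_v)$. By symmetry we may assume $|q_w|\le|q_z|$.

Suppose that (2.2) fails, and put $\theta=-10\,Q(v)$. Then

$$\sigma(w)+\sigma(z)+e+\tau<\theta.$$

Since $N(0)=N'(0)$, we have $|q_v|\le4$ and hence $\theta\le160$. We shall find an evaluated point close to the segment from $p_z$ to $p_w$.

First, $p_z$ is close to one of the rays spanned by $\Xi$. Choose $\xi\in\Xi$ with $r:=\langle\xi,p_z\rangle=[p_z]_\Xi$, so that $0\le r\le2$. The inequality $\sigma\ge0$ at the point of the graph of $N'$ over $p_z/2$ gives

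$$|q_z|\le\frac r2+|N'(p_z/2)|\le\frac r2+\Big(\frac{\|p_z\|^2}4+e\Big)^{1/2}.$$

Hence $q_z^2\le r^2/2+\|p_z\|^2/2+2e$, and so

$$\|p_z-r\xi\|^2=\|p_z\|^2-r^2\le2(\sigma(z)+e)\le2\theta.\tag{2.3}$$

Second, the segment runs along this ray for a fixed fraction of the length $r$. Since $Q(v)<0$, we have $q_v\neq0$ and therefore $q_z\ne0$. Put $\lambda=q_v/q_z\in[-2,0]$. We have $Q(z)\le\theta$ and

$$|2Q(z,v)|=|\sigma(w)-\sigma(z)-Q(v)|\le2\theta.$$

The last coordinate of $v-\lambda z$ vanishes, so

$$\|p_v-\lambda p_z\|^2=Q(v-\lambda z)\le-\frac\theta{10}+4|\lambda|\theta.$$

Thus $|\lambda|\ge1/40$ and $\|p_v-\lambda p_z\|^2\le8\theta$. Put $p(t)=p_z+tp_v$. Since $|1+t\lambda|\le1$ for $0\le t\le 1$, (2.3) gives

$$\|p(t)-(1+t\lambda)r\xi\|\le4\sqrt\theta\qquad(1/4\le t\le3/4).$$

Choose $\beta\in\mathcal D$ with $\sqrt\theta\le\beta<2\sqrt\theta$. If $r\le\beta$, take $t=1/2$, $j=0$ and any $\alpha\in\mathcal D$. Otherwise choose $\alpha\in\mathcal D\cap(r/160,r/80]$. As $t$ runs through $[1/4,3/4]$, the number $(1+t\lambda)r$ covers a subinterval of $[-r,r]$ of length at least $r/80$. It therefore takes a value $j\alpha$ with $|j|\le160$.

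In both cases $\|p(t)-j\alpha\xi\|\le5\beta$. So some $p_a\in Y(\Xi)$ satisfies $\|p(t)-p_a\|\le\beta/20<\sqrt\theta/10$. The point $a=(p_a,N(p_a))$ lies on both graphs. By (1.4),

$$0\le(1-t)Q(z-a)+tQ(w-a)\le\frac\theta{100}-\frac3{16}\cdot\frac\theta{10}<0.$$

This contradiction proves the lemma. □

**Theorem 2.3** *Problem* (2.1) *has a unique solution $p^*$. Suppose that $\|p^*\|\le1$. Let $0<\varepsilon<1$ and $\tau=\mu\varepsilon^2/(84m)$. Then Algorithm* 2.1 *satisfies $\|p^k-p^*\|\le\varepsilon$ for all $k\ge\log_3(2/(\mu\varepsilon^2))$. It reaches this accuracy within*

$$\max_i|\Xi_i|\;C^s\log^3\frac{2m}{\mu\varepsilon}$$

*rounds.*

*Proof* The map $N$ is nonexpansive, so $MN$ is a contraction and has a unique fixed point. Let

$$\mathcal Z=\{(p,q):\ \|p\|\le1,\ \|p-\Pi Mq\|\le\tau\}.$$

This set contains $z^*=(p^*,N(p^*))$ and every $z^k=(p^k,N^k(p^k))$. Two points $z=(p,q)$ and $z'=(p',q')$ of $\mathcal Z$ satisfy $\|p-p'\|\le(1-\mu)\|q-q'\|+2\tau$ and $\|p-p'\|\le2$. It follows that

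$$\sum_iQ(z_i-z_i')=Q(z-z')\le16\tau-\mu\|p-p'\|^2.\tag{2.4}$$

Put $G_k=3^{-k}+21m\tau$. We construct functions $\sigma_i^k(w)=Q(w-c_i^k)+e_i^k$, where $e_i^k\ge0$ and the first component of $c_i^k$ is $y_i^k$, with the following properties.

(a) $\sigma_i^k\ge0$ on the graph, over the unit ball, of every $\Xi_i$-Lipschitz function that agrees with the data of iterations $0,\dots,k$.

(b) $\sum_ie_i^k\le G_k$, and $\sum_i\sigma_i^k(z_i)\le G_k$ for all $z\in\mathcal Z$.

For $k=0$, take $c_i^0=(0,N_i(0))$ and $e_i^0=0$. Given $\sigma_i^k$, define

$$11\,\sigma_i^{k+1}(w)=10\,Q(w-z_i^k)+\sigma_i^k(w)+\sigma_i^k(z_i^k)+e_i^k+\tau.$$

Property (a) follows from Lemma 2.2 with $N'=N_i^k$. By (1.4), the new function has the required form, with

$$c_i^{k+1}=\frac{c_i^k+10z_i^k}{11},\qquad e_i^{k+1}=\frac{21\sigma_i^k(z_i^k)+12e_i^k}{121}+\frac\tau{11}\ge0.$$

Thus $\sum_ie_i^{k+1}\le(3G_k+m\tau)/11\le G_{k+1}$. For $z=(p,q)\in\mathcal Z$, (2.4) gives

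$$11\sum_i\sigma_i^{k+1}(z_i)\le3G_k+(m+160)\tau-10\mu\|p-p^k\|^2\le11G_{k+1}-10\mu\|p-p^k\|^2.$$

This proves (b). At $z=z^*$ the left side is nonnegative by (a), so

$$\|p^k-p^*\|^2\le\frac{2G_{k+1}}\mu\le\frac{3^{-k}}\mu+\frac{\varepsilon^2}2.$$

Each iteration takes $\max_i|Y(\Xi_i)|$ rounds, which gives the stated count. □

We now return to the system (1.1).

**Theorem 2.4** *Let* (1.1) *be $s$-sparse and satisfy the small-gain condition with a known gain matrix of condition number $\kappa$. Then it has a unique solution $x^*$. Given $R>0$ with $\|x^*\|\le R$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds $x$ with $\|x-x^*\|\le\varepsilon R$ in at most*

$$C^s\log^3(2m\kappa/\varepsilon)$$

*rounds. For fixed $s$, the computation between rounds takes a number of real arithmetic operations (including square roots) polynomial in $m$ and $\log(2\kappa/\varepsilon)$.*

*Proof* Put $u=(I-\Gamma)^{-1}\mathbf 1$ and $v=(I-\Gamma^{\mathsf T})^{-1}\mathbf 1$. Their entries lie in $[1,\kappa]$, and

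$$\Gamma u\le u,\qquad\Gamma^{\mathsf T}v=v-\mathbf 1\le(1-1/\kappa)v.$$

Let $S_i=\{j:\Gamma_{ij}>0\}$. Define a linear map $E$, functions $N_i$ on $\mathbb R^{S_i}$, and a linear map $M$ by

$$(Ex)_{ij}=\sqrt{\frac{v_i\Gamma_{ij}}{u_j}}\,x_j\quad(j\in S_i),\qquad N_i((Ex)_i)=\sqrt{\frac{v_i}{u_i}}\,F_i(x),\qquad Mq=E\Big(\sqrt{\frac{u_j}{v_j}}\,q_j\Big)_{j\le m}.$$

If $S_i$ is empty, we give block $i$ a dummy coordinate on which $E$ vanishes. One evaluation of $N_i$ is one evaluation of $F_i$. By (1.3),

$$|N_i(p)-N_i(p')|\le\sum_{j\in S_i}a_{ij}|p_j-p_j'|,\qquad a_{ij}=\sqrt{\Gamma_{ij}u_j/u_i},\qquad\sum_ja_{ij}^2\le1.$$

Increase the $a_{ij}$ until their squares sum to $1$. Then $N_i$ is $\Xi_i$-Lipschitz for $\Xi_i=\{(\pm a_{ij})_j\}$, a set of at most $2^s$ vectors. Moreover,

$$\|Mq\|^2=\sum_j\frac{(\Gamma^{\mathsf T}v)_j}{v_j}q_j^2\le(1-1/\kappa)\|q\|^2,$$

so we may take $\mu=1/(2\kappa)$.

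The formulas $p=Ex$ and $x_j=\sqrt{u_j/v_j}\,N_j(p_j)$ give mutually inverse correspondences between the solutions of (1.1) and (2.1). The first gives $\|p^*\|\le\sqrt\kappa R$, and the second defines a $\sqrt\kappa$-Lipschitz function of $p$. Divide $p$ and $q$ by $\sqrt\kappa R$, apply Theorem 2.3 with accuracy $\varepsilon/\kappa$, and recover $x$ in one more round.

Finally, Step 3 of Algorithm 2.1 asks for an approximate fixed point of an explicit Euclidean contraction in dimension at most $ms$. The ellipsoid algorithm of [10] finds one with a number of operations polynomial in the dimension, in $\log(1/(\mu\tau))$ and in the cost of evaluating the contraction. □

The same bound holds when all processors must use a common point, provided that the columns are also sparse.

**Corollary 2.5** *In Theorem* 2.4, *suppose also that every column of $\Gamma$ has at most $s$ nonzero entries. Then $C^s\log^3(2m\kappa/\varepsilon)$ evaluations of the whole map $F$ suffice.*

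*Proof* Each set $S_i$ meets at most $s(s-1)$ others. As in [14], colour the indices with $s^2$ colours so that sets of the same colour are disjoint. One evaluation of $F$ then answers one query for every processor of a given colour. □

## 3 Approximation solvability in the maximum norm

If the row sums of $\Gamma$ are at most $1-\mu$, then $\kappa\le m/\mu$ and $F$ is a maximum-norm contraction. The convergence theory of parallel iterations uses only the latter property [8]. We show that it does not suffice for Theorem 2.4. In this section a round may contain any number of evaluations.

**Theorem 3.1** *For every $\beta\in(0,1)$ and $a\ge1$ there is a constant $A$ with the following property. For all large $m$ there is a distribution on maps $F:\mathbb R^m\to\mathbb R^m$ such that*

(i) *$F_i$ depends only on $x_{i-1}$ and $x_{i+1}$, and is nondecreasing in both;*

(ii) *$F$ is a maximum-norm contraction with factor $1-\exp(-(\log m)^A)$, and its fixed point satisfies $\|x^*\|_\infty\le2m$;*

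(iii) *every randomized algorithm that makes at most $m^a$ evaluations of components of $F$, in at most $m^{1-\beta}$ rounds, finds $x$ with $\|x-x^*\|_\infty\le1/10$ with probability less than $2/3$.*

These maps arise from (1.1) with $g_i=I$, $i'=i$, $\rho_i=1$, $\varphi_i=0$ and $T_i(x)=x_i-F_i(x)$. For a small-gain system with the same parameters, Theorem 2.4 gives $(\log m)^{O(1)}$ rounds.

The proof encodes a composition of monotone maps of the line in the differences $x_i-x_{i+1}$. A *layer* is a $1$-Lipschitz function $\omega:\mathbb R\to\mathbb R$ that vanishes outside $[0,1]$. Its *curve* is

$$\{(u-\omega(u),\,u+\omega(u)):u\in\mathbb R\}.$$

Both coordinates are nondecreasing in $u$. The graph of any continuous nondecreasing map that equals the identity outside $[0,1]$ is such a curve. Replacing $\omega$ by $-\omega$ transposes the curve.

A *chain* is a list of layers $(\omega_1,\dots,\omega_\ell)$, and its *inverse* is $(-\omega_\ell,\dots,-\omega_1)$. An *$\eta$-orbit* is a sequence $d_0,\dots,d_\ell$ such that each $(d_{i-1},d_i)$ is within maximum-norm distance $\eta$ of the curve of $\omega_i$. A chain has *value* $v\in\{1/4,3/4\}$ and *tolerance* $\eta_0\le1/8$ if every $\eta$-orbit with $\eta\le\eta_0$ satisfies

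$$d_0\ge\tfrac38\ \Rightarrow\ d_\ell\ge v-\eta,\qquad d_0\le\tfrac58\ \Rightarrow\ d_\ell\le v+\eta.\tag{3.1}$$

The *copy* of a chain on $I=[u_0,u_0+h]\subset[0,1]$ has layers $h\,\omega_i((u-u_0)/h)$. Copies on non-overlapping intervals can be added layer by layer. Projection onto one of these intervals $I$ takes curves of the sum into curves of the copy on $I$, so it takes $\eta$-orbits to $\eta$-orbits. Let $c$ be the centre of $I$. For $\eta\le h\eta_0$, every $\eta$-orbit of the sum therefore satisfies

$$d_0\ge c-\tfrac h8\ \Rightarrow\ d_\ell\ge u_0+hv-\eta,\qquad d_0\le c+\tfrac h8\ \Rightarrow\ d_\ell\le u_0+hv+\eta.\tag{3.2}$$

Here $u_0+hv$ is the centre of the left or the right half of $I$.

**Definition 3.2** Fix a budget $W$. A *switch with parameters* $(\ell,r,\eta,\delta)$ is a pair of distributions on chains of length $\ell$ and tolerance $\eta$, one for each value, that are hard to distinguish in the following sense. For every algorithm that makes at most $W$ evaluations of layers in fewer than $r$ rounds, the two laws of the transcript are within total variation distance $\delta$.

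A single map equal to $v$ on $[1/4,3/4]$ gives a switch $\mathcal S_0$ with parameters $(1,1,1/8,0)$. The next lemma uses one switch to hide the location of another.

**Lemma 3.3** *Let $\mathcal A$ and $\mathcal B$ be switches with parameters $(\ell_1,r_1,\eta_1,\delta_1)$ and $(\ell_2,r_2,\eta_2,\delta_2)$. Let $b$ be a positive integer with $\ell:=\ell_2+2b\ell_1+2\le2^b$. Then there is a switch with parameters*

$$\Big(\ell,\quad r_1+r_2,\quad2^{-b-6}\min(\eta_1,\eta_2),\quad\delta_2+2b\delta_1+2W2^{-b}\Big).$$

*Proof* Let $v$ be the desired value. Put $I_0=[1/4,3/4]$, and for $j<b$ let $I_{j+1}$ be a uniformly random half of $I_j$. Write $c_j$ and $h_j=2^{-j-1}$ for the centre and length of $I_j$.

Draw chains $A_0,\dots,A_{b-1}$ independently from $\mathcal A$, where $A_j$ has value $1/4$ if $I_{j+1}$ is the left half of $I_j$, and value $3/4$ otherwise. Let $\hat A_j$ be the sum of the copies of $A_j$ on all $2^j$ intervals obtained by halving $I_0$ exactly $j$ times. Draw $B$ from $\mathcal B$ with value $v$, and let $\hat B$ be its copy on $I_b$ alone. The new chain is

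$$\omega_{\rm in},\ \hat A_0,\dots,\hat A_{b-1},\ \hat B,\ \hat A_{b-1}^{-1},\dots,\hat A_0^{-1},\ \omega_{\rm out}.$$

Here $\omega_{\rm in}$ represents a fixed map equal to $1/2$ on $I_0$. The layer $\omega_{\rm out}$ represents a fixed map equal to $1/4$ on $[1/8,15/32]$ and to $3/4$ on $[17/32,7/8]$.

We verify the first implication of (3.1); the second is symmetric. Take an $\eta$-orbit with $d_0\ge3/8$, where $\eta$ is at most the stated tolerance. By (3.2) and induction, the orbit enters $\hat A_j$ at a point at least $c_j-\eta$. It leaves $\hat B$ at a point at least $c_b+(v-\frac12)h_b-\eta\ge1/4$.

Suppose that $v=3/4$. Then this point exceeds $c_b+\eta$. An orbit of $\hat A_j^{-1}$, read backwards, is an orbit of $\hat A_j$. By the second implication of (3.2), an orbit that enters $\hat A_j^{-1}$ above $c_{j+1}+\eta$ must leave it above $c_j+h_j/8$. Hence our orbit enters $\omega_{\rm out}$ above $9/16$, and it ends at or above $3/4-\eta$.

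Suppose that $v=1/4$. The layers of the inverse chains vanish outside $I_0$, so each of them lowers $\min(d_i,1/4)$ by at most $2\eta$. Since $\ell\eta\le2^{-9}$, the orbit enters $\omega_{\rm out}$ above $1/8+\eta$. It ends at or above $1/4-\eta$.

Now consider an algorithm with fewer than $r_1+r_2$ rounds. Modify the experiment by answering $0$ to all queries to $\hat B$ in the first $r_1$ rounds. The two experiments agree unless one of those queries lies in the interior of $I_b$.

In the modified experiment, those queries are determined by fewer than $r_1$ rounds of answers. Each evaluation of $\hat A_j^{\pm1}$ uses at most one evaluation of $A_j$. Replace the $A_j$, one at a time, by independent chains from $\mathcal A$ of value $1/4$. This changes the joint law of $I_b$ and those queries by at most $b\delta_1$, and it makes them independent. So the two experiments differ with probability at most $b\delta_1+W2^{-b}$.

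In the modified experiment, $B$ is evaluated in fewer than $r_2$ rounds. The transcripts for the two values of $v$ are therefore within distance $\delta_2$. Adding the three errors proves the lemma. □

*Proof of Theorem* 3.1 Put $W=m^a$ and $b=\lceil(a+2)\log_2m\rceil$. Choose an integer $n$ with $n/(n+1)>1-\beta$, and put $P=(5b)^n$. To obtain $\mathcal S_{k+1}$, start from $\mathcal B=\mathcal S_0$ and apply Lemma 3.3 $P$ times with $\mathcal A=\mathcal S_k$, each time replacing $\mathcal B$ by the result. As long as $(5bP)^k<m$, induction gives

$$\ell_k\le(5bP)^k,\qquad r_k\ge P^k,\qquad\eta_k\ge2^{-3-kP(b+6)},\qquad\delta_k\le(5bP)^kW2^{-b}.$$

Take the largest such $k$. For large $m$, the resulting switch has $\ell<m$, $r>m^{1-\beta}$, $\delta\le1/m$ and $\log(1/\eta)=O((\log m)^{n+2})$.

Choose $v$ uniformly and draw a chain of value $v$. With the convention $x_{\ell+1}=0$, define a map $H$ of $(x_0,\dots,x_\ell)$ by

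$$H_0(x)=x_1+\frac12,\qquad H_i(x)=\frac{x_{i-1}+x_{i+1}}2+\omega_i\Big(\frac{x_{i-1}-x_{i+1}}2\Big)\quad(1\le i\le\ell).$$

This map is order preserving and nonexpansive in the maximum norm. If $\|x-H(x)\|_\infty\le\eta$, then $d_i=x_i-x_{i+1}$ is an $\eta$-orbit with $|d_0-1/2|\le\eta$. Hence $|x_\ell-v|\le\eta\le1/8$. An exact orbit in $[0,1]$ starting at $1/2$ gives a fixed point $\bar x$ of $H$ with $\|\bar x\|_\infty\le m$.

Put $\mu=\exp(-(\log m)^{n+3})$ and $F=(1-\mu)H$, padded with zero components to dimension $m$. Its fixed point satisfies

$$\|x^*-\bar x\|_\infty\le(1-\mu)\|x^*-\bar x\|_\infty+\mu m.$$

Thus $\|x^*\|_\infty\le2m$, and $\|x^*-H(x^*)\|_\infty\le4m\mu\le\eta$ for large $m$. A point within $1/10$ of $x^*$ therefore determines $v$. By the definition of a switch, the algorithm succeeds with probability at most $(1+\delta)/2<2/3$. □

## 4 Systems with two-dimensional blocks

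For $s=1$, Theorem 2.3 applies to arbitrary nonexpansive maps $N_i$ of the line. Up to the usual reflection $2J-I$, these are the resolvents of scalar maximal monotone operators. The corresponding statement in the plane is false. The proof combines pointer chasing [24] with secret sharing by a linear code [25]. Rounds are again as in Definition 1.2.

**Theorem 4.1** *There is $c>0$ with the following property. For all large $m$ there is a known $(1-1/m)$-contraction $M$ of $(\mathbb R^2)^m$ and a distribution on nonexpansive maps $N_1,\dots,N_m:\mathbb R^2\to\mathbb R^2$ such that the fixed point of $MN$ satisfies $\|p^*\|\le1$. Every randomized algorithm with at most $cm^{1/11}$ rounds finds a point within $1/m$ of $p^*$ with probability less than $1/2$.*

*Proof* Let $S$ be a large integer. Let $D$ and $k$ be the least powers of $2$ with $D\ge80S^2$ and $k\ge40SD^2$. We use $S$ stages, each with $k^2$ blocks indexed by the plane $\mathbb F_k^2$. Since $Sk^2=O(S^{11})$, we can take $S$ of order $m^{1/11}$ and pad with zero blocks.

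Fix $D$ slopes in $\mathbb F_k$, numbered $0,\dots,D-1$, and consider the $Dk$ lines with these slopes. Put $\ell=\log_2(Dk)$, and take a code from Lemma 1.5 of length $n\in[k+\ell,k+\ell+7]$. The first $k$ bits of a codeword are its *stored bits*. The next $\ell$ bits name a line, its *successor*. For large $S$ we have two properties:

- codewords with different successors differ in at least $k/20$ stored bits;
- for a uniform codeword, the successor is uniform and independent of any set of fewer than $k/20$ stored bits.

Give every line in every stage an independent uniform codeword, and place its stored bits at its $k$ points. Each block thus receives bits $b_0,\dots,b_{D-1}$, one per slope. Identify $\mathbb R^2$ with $\mathbb C$ and define the map of this block by

$$re^{\mathrm i\phi}\mapsto re^{\mathrm i\gamma(\phi)},\qquad\gamma(\phi)=\sum_{j=0}^{D-1}b_j\Big(\frac\pi D-\operatorname{dist}\Big(\phi,\frac{2\pi j}D\Big)\Big)_+,$$

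where dist is angular distance. Since $\gamma$ is $1$-Lipschitz, this map is nonexpansive. Each evaluation reads at most one stored bit.

To define $M$, consider all sequences of codewords $w_1,\dots,w_S$. Let $L_1$ be a fixed line, and let $L_{t+1}$ be the successor of $w_t$. To the sequence associate a pair $(p,q)$ as follows. At a block of stage $t$ that lies on $L_t$, put

$$p=e^{2\pi\mathrm ij/D},\qquad q=e^{\pi\mathrm ib/D},$$

where $j$ is the number of the slope of $L_t$ and $b$ is the corresponding stored bit of $w_t$. At all other blocks put $p=q=0$.

Compare two such pairs with $p\ne p'$, and add up $\|p-p'\|^2-\|q-q'\|^2$ stage by stage. A stage with equal lines contributes at most $0$. A stage with different lines contributes at most $4$, because only their common point can contribute. In the stage before the lines first differ, the codewords have different successors. That stage contributes at most

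$$-\frac k{20}\,|e^{\pi\mathrm i/D}-1|^2\le-\frac k{5D^2}\le-8S.$$

Since $\|p-p'\|^2\le4Sk$, we obtain

$$\|q-q'\|^2\ge\|p-p'\|^2+4S\ge(1+1/k)\|p-p'\|^2.$$

Divide all pairs by $\sqrt{Sk}$. By Lemma 1.4, the map $q\mapsto p$ extends to a map $M$ with Lipschitz constant $(1+1/k)^{-1/2}\le1-1/m$. It does not depend on the random codewords.

Now let $w_t$ be the codeword actually given to $L_t$ in stage $t$. The associated pair satisfies $q=N(p)$, so $p=p^*$ and $\|p^*\|=1$. Vectors $p$ with different last lines are at distance at least $S^{-1/2}$. A successful algorithm therefore identifies $L_S$.

Allow the algorithm $S-2$ rounds, and reveal $L_{t+1}$ to it after round $t$. Call a line of stage $t$ *heavy* if at least $k/20$ of its stored bits are read in the first $t-1$ rounds. The line $L_1$ is not heavy.

Suppose that $L_t$ is not heavy. Given everything known after $t-1$ rounds, $L_{t+1}$ is then uniform, and in particular it is independent of the queries of round $t$. At most $Sk^2$ bits of stage $t+1$ are ever read, so at most $20Sk$ of its $Dk$ lines are heavy. Hence $L_{t+1}$ is heavy with conditional probability at most $1/(4S)$.

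With probability at least $3/4$, the line $L_{S-1}$ is therefore not heavy, and then $L_S$ is uniform given the final transcript. The success probability is at most $1/4+1/(Dk)<1/2$. □

**Remark 4.2** Algorithm 2.1 saves evaluations and rounds at the price of central computation, and its constants are large. We make no claim of practical efficiency.

Theorem 2.4 concerns scalar unknowns. It remains open whether a polylogarithmic bound holds when the unknowns in (1.3) are vectors of a fixed dimension and absolute values are replaced by Euclidean norms. Theorem 4.1 does not decide this, because its coupling is a general Euclidean contraction.

## References

1. Stampacchia, G: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris **258**, 4413-4416 (1964)
2. Verma, RU: Projection methods, algorithms, and a new system of nonlinear variational inequalities. Comput. Math. Appl. **41**, 1025-1031 (2001)
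3. Chang, SS, Lee, HWJ, Chan, CK: Generalized system for relaxed cocoercive variational inequalities in Hilbert spaces. Appl. Math. Lett. **20**, 329-334 (2007)
4. Yang, H, Zhou, L, Li, Q: A parallel projection method for a system of nonlinear variational inequalities. Appl. Math. Comput. **217**, 1971-1975 (2010)
5. Thakur, BS, Khan, MS, Kang, SM: Existence and approximation of solutions for system of generalized mixed variational inequalities. Fixed Point Theory Appl. **2013**, 108 (2013)
6. Chazan, D, Miranker, W: Chaotic relaxation. Linear Algebra Appl. **2**, 199-222 (1969)
7. Baudet, GM: Asynchronous iterative methods for multiprocessors. J. ACM **25**, 226-244 (1978)
8. Bertsekas, DP, Tsitsiklis, JN: Parallel and Distributed Computation: Numerical Methods. Prentice Hall (1989)
9. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
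10. Sikorski, K, Tsay, CW, Woźniakowski, H: An ellipsoid algorithm for the computation of fixed points. J. Complexity **9**, 181-200 (1993)
11. Huang, Z, Khachiyan, L, Sikorski, K: Approximating fixed points of weakly contracting mappings. J. Complexity **15**, 200-213 (1999)
12. Chen, X, Li, Y, Yannakakis, M: Computing a fixed point of contraction maps in polynomial queries. In: Proc. STOC (2024)
13. Bubeck, S, Jiang, Q, Lee, YT, Li, Y, Sidford, A: Complexity of highly parallel non-smooth convex optimization. In: Proc. NeurIPS (2019). arXiv:1906.10655
14. Curtis, AR, Powell, MJD, Reid, JK: On the estimation of sparse Jacobian matrices. J. Inst. Math. Appl. **13**, 117-119 (1974)
15. Hochbaum, DS, Shanthikumar, JG: Convex separable optimization is not much harder than linear optimization. J. ACM **37**, 843-862 (1990)
16. Dong, S, Jiang, H, Lee, YT, Padmanabhan, S, Ye, G: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In: Proc. NeurIPS (2022)
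17. Ghadiri, M, Lee, YT, Padmanabhan, S, Swartworth, W, Woodruff, DP, Ye, G: Improving the bit complexity of communication for distributed convex optimization. In: Proc. STOC (2024). arXiv:2403.19146
18. Adil, D, Kyng, R, Peng, R, Sachdeva, S: Iterative refinement for $\ell_p$-norm regression. In: Proc. SODA (2019)
19. Chen, L, Peng, R, Wang, D: 2-norm flow diffusion in near-linear time. In: Proc. FOCS (2021)
20. Axiotis, K, Karczmarz, A, Mukherjee, A, Sankowski, P, Vladu, A: Decomposable submodular function minimization via maximum flow. In: Proc. ICML (2021)
21. Burachik, RS, Iusem, AN, Svaiter, BF: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159-180 (1997)
22. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77-108 (1934)
23. MacWilliams, FJ, Sloane, NJA, Thompson, JG: Good self dual codes exist. Discrete Math. **3**, 153-162 (1972)
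24. Papadimitriou, CH, Sipser, M: Communication complexity. J. Comput. Syst. Sci. **28**, 260-269 (1984)
25. Massey, JL: Minimal codewords and secret sharing. In: Proc. 6th Joint Swedish-Russian Workshop on Information Theory, pp. 276-279 (1993)
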